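\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Analysis of Learning to Admit in an $M/M/k/k+N$ Queueing System with Unknown Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adler, Moharrami and Subramanian proposed a maximum likelihood policy with forced exploration for admission control in an $M/M/k/k+N$ system whose service rate is unknown and whose state is seen only at arrivals. We give a short, self-contained proof that this policy is asymptotically optimal, with bounded regret when admitting is best and polylogarithmic regret when blocking is best. Concavity of the log-likelihood bounds an exponential of the decision statistic by the square root of a likelihood ratio. One application of optional stopping then shows that errors become geometrically unlikely. The argument is the same for all $k$ and $N$ and gives explicit constants. We also show that a further claim of theirs, an $O(\log n)$ bound for a particular exploration schedule, is false. We find the true order, and we recover $O(\log n)$ by changing the exploration probability.
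\end{abstract}

\section{Introduction}

Whether a service system should accept work depends on how fast its servers are, and an operator who does not know their speed can learn it only by accepting some work. \citet{AMS}, henceforth AMS, study this problem in an $M/M/k/k+N$ system. The better of two policies, \emph{admit whenever there is room} and \emph{block everything}, is determined by whether the service rate $\mu$ exceeds a known threshold $\mu^*$. The dispatcher sees only the arrival times and the occupancy at those times.

The policy of AMS follows the sign of the score, the derivative of the log-likelihood, at $\mu^*$. When the sign favors blocking, the policy still admits with a small probability governed by a schedule $f$. Their analysis stops a submartingale in each busy period, applies Doob's decomposition twice, and controls the martingale part by moment bounds, a strong law and a Bernstein inequality. A separate Chernoff computation counts the explorations, and a nonempty waiting room requires further estimates on the score.

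We avoid all of these steps by comparing the score with a likelihood ratio. For all $k\ge1$ and $N\ge0$ at once, we prove the following.

\smallskip\noindent
\textbf{1. Asymptotic optimality.} For every valid schedule, the policy converges almost surely to the better policy. This is Theorem~\ref{thm:opt}, which gives Theorems 2 and 5 of AMS.

\smallskip\noindent
\textbf{2. Finite-time performance analysis.} If $\mu>\mu^*$ and $\log f(j)=o(j)$, the regret is bounded. If $\mu<\mu^*$ and $f(j)=\exp(j^{1-\epsilon})$, the regret after $n$ arrivals is $O((\log n)^{1/(1-\epsilon)})$. These are Theorems~\ref{thm:high} and~\ref{thm:low}, which give Theorems 3, 4 and 6 of AMS.

\begin{remark}
One claim of AMS cannot be reproved, because it is false. Their Corollary 1 and Theorem 7 assert $O(\log n)$ regret for $\mu<\mu^*$ under a specific schedule. Corollary~\ref{cor:true} shows that the order under that schedule is $\log n\cdot\exp(\varepsilon\sqrt{\log\log n})$, where $\varepsilon\in(0,1)$ is its parameter. Also, we read the first assertions of their Theorems 5 and 6 as concerning $\mu>\mu^*$, as the surrounding text indicates. The printed ranges are $\mu>0$ and $\mu>c/R$.
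\end{remark}

\subsection{Related Work}

\noindent\textbf{Adaptive control.} Acting on the maximum likelihood estimate in a controlled Markov chain goes back to \citet{Mandl}. \citet{KB} bias the estimate to deal with controls that prevent identification. Blocking is such a control, since an empty system reveals nothing about $\mu$.

\smallskip\noindent\textbf{Queueing systems.} The model, the policy, the regret criterion and the idea of sampling the score once per busy period all come from AMS. We know of no other proof of their guarantees, and we use none of their lemmas. For the Erlang-B case with the same observations, \citet{SSS} establish an instance-dependent logarithmic lower bound on regret. \citet{CSZ} learn an admission threshold in a continuously observed $M/M/1$ queue, and \citet{WBZ} treat admission control with several job classes by reinforcement learning.

\smallskip\noindent\textbf{Likelihood methods.} Our tools are classical. Bounding an error probability by a fractional moment of a likelihood ratio is the method of \citet{Chernoff}. The closest precedent for our key step is \citet[Section~6.1]{Pinelis}, who combines the square-root moment with a concave log-likelihood for independent, identically distributed samples. The supermartingale form is standard in the theory of Hellinger processes \citep[Chapter~IV]{JS}. Lemma~\ref{lem:concave} is an instance of the fact that convolution preserves log-concavity \citep{Ibragimov}, and we prove it directly. The counting in Theorem~\ref{thm:low} is a familiar device from bandit analysis, as in \citet{ACF}.

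\subsection{Organization}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} describes the policy and contains the entire proof of Theorems~\ref{thm:opt}--\ref{thm:low}. Section~\ref{sec:conclusion} concludes. The appendices concern only the $O(\log n)$ claim: Appendix~\ref{app:true} refutes it, and Appendix~\ref{app:repair} recovers it for a modified policy.

\section{Problem Formulation}\label{sec:problem}

Jobs arrive in a Poisson process of rate $\lambda$ to a system with $k\ge1$ servers and $N\ge0$ waiting places. Write $K=k+N$. Service times are independent and exponential with unknown rate $\mu>0$. With $m$ jobs present, departures therefore occur at rate $\mu d_m$, where $d_m=\min(m,k)$. An admitted job pays $R>0$ and costs $c>0$ per unit of time spent in the system.

Number the arrivals from $0$. Let $N_n$ be the number of jobs found by arrival $n$, with $N_0=0$. Let $A_n\in\{0,1\}$ indicate its admission, and let $T_n$ be the time between arrivals $n-1$ and $n$. The information available just before and just after decision $n$ is
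\[
\Hh_n=\sigma(T_1,\dots,T_n,\,N_0,\dots,N_n,\,A_0,\dots,A_{n-1}),
\qquad \F_n=\sigma(\Hh_n,A_n).
\]

The benchmark $\pi^*$ is the better of $\pi_a$, which admits whenever there is room, and $\pi_b$, which always blocks and earns zero. We recall from AMS why a threshold separates the two. The stationary law under $\pi_a$ is proportional to $(\lambda/\mu)^m/(d_1\cdots d_m)$. By PASTA and Little's law, the average reward of $\pi_a$ thus has the sign of
\[
\sum_{m=0}^{K}\Big(R\,\one\{m<K\}-\frac{cm}{\lambda}\Big)\frac{(\lambda/\mu)^m}{d_1\cdots d_m}.
\]
The coefficients of this polynomial in $\lambda/\mu$ change sign once, from positive to negative. By Descartes' rule there is a unique $\mu^*>0$ such that $\pi^*=\pi_a$ for $\mu>\mu^*$ and $\pi^*=\pi_b$ for $\mu<\mu^*$. For $N=0$ it equals $c/R$. At $\mu=\mu^*$ the two policies tie and there is nothing to identify, so we assume $\mu\ne\mu^*$ throughout.

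\begin{definition}
Let $A_i^*$ be the decisions in an initially empty system run by $\pi^*$. The expected regret after $n$ arrivals is $\Reg(n)=\big|\E\sum_{i=0}^{n-1}(A_i-A_i^*)\big|$.
\end{definition}

\section{Multi-server Queueing Model with or without a Waiting Room}\label{sec:main}

\subsection{The Maximum Likelihood Estimate-based Dispatching Policy}

\subsubsection{The Likelihood and Its Concavity}

Between arrivals, the occupancy is a pure death process. For $0\le m\le s\le K$, let $q_{s,m}(u)$ be the probability that the death process with rates $d_m$ moves from $s$ to $m$ in time $u$. Then $q_{s,s}(u)=e^{-d_su}$, and the forward equations are
\begin{equation}\label{eq:forward}
q_{s,m}'=d_{m+1}q_{s,m+1}-d_mq_{s,m},\qquad q_{s,m}(0)=0\qquad(m<s).
\end{equation}
Put $s_n=N_{n-1}+A_{n-1}$. Given $\F_{n-1}$, the time $T_n$ is exponential with rate $\lambda$. Given also $T_n$, we have $N_n=m$ with probability $q_{s_n,m}(\mu T_n)$. Up to terms that do not involve the candidate rate $\nu$, the log-likelihood and its score at the threshold are
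\[
l_n(\nu)=\sum_{i=1}^n\log q_{s_i,N_i}(\nu T_i),\qquad X_n=l_n'(\mu^*).
\]
This $X_n$ is the statistic that AMS write as $\sum_{i\le n}(g-h)$. Their $g$ and $h$ are the contributions of the two terms on the right of \eqref{eq:forward}, and we will not need explicit formulas for them.

\begin{lemma}\label{lem:concave}
Each $q_{s,m}$ is positive and log-concave on $(0,\infty)$. Consequently $l_n$ is concave.
\end{lemma}

\begin{proof}
Fix $s$, drop it from the notation, and use downward induction on $m$. The claim is clear for $m=s$. Assume it for $m+1$. Solving \eqref{eq:forward} gives
\[
\frac{q_m(u)}{q_{m+1}(u)}=d_{m+1}\int_0^u\frac{q_{m+1}(u-w)}{q_{m+1}(u)}\,e^{-d_mw}\,dw>0.
\]
By log-concavity of $q_{m+1}$, the integrand is nondecreasing in $u$ for each fixed $w<u$. The range of integration also grows with $u$, so $q_m/q_{m+1}$ is nondecreasing. Hence $(\log q_m)'=d_{m+1}q_{m+1}/q_m-d_m$ is nonincreasing.
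\end{proof}

\begin{remark}
AMS also use this concavity. For $N>0$ they derive it from the assertion that an integral of log-concave functions is log-concave. That assertion fails in general, as $e^{\nu}+e^{-\nu}$ shows. Lemma~\ref{lem:concave} confirms their conclusion.
\end{remark}

\subsubsection{The Learning Algorithm}

A schedule $f:\{0,1,\dots\}\to[1,\infty)$ is \emph{valid} if it is nondecreasing and tends to infinity. Fix a valid $f$, and define
\[
S(n)=\max\{i\le n:N_i=0\},\qquad
\alpha_n=\#\{i<n:\ N_i=0,\ A_i=1,\ X_i\le0\}.
\]

\begin{algo}[AMS]\label{alg}
If $N_n=K$, block arrival $n$. Otherwise, admit it if $X_{S(n)}>0$, and admit it with probability $1/f(\alpha_n)$ if $X_{S(n)}\le0$.
\end{algo}

\subsection{Analysis}

We use three constants:
\[
\theta=\frac{\mu-\mu^*}{2},\qquad
p=\prod_{m=1}^K\frac{\mu d_m}{\lambda+\mu d_m},\qquad
r=\int_0^\infty\lambda e^{-\lambda t}\sum_{m=0}^1\sqrt{q_{1,m}(\mu t)\,q_{1,m}(\mu^*t)}\;dt .
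\]
Here $q_{1,1}(u)=e^{-u}=1-q_{1,0}(u)$. The two Bernoulli laws in the definition of $r$ differ for every $t>0$, so the Cauchy--Schwarz inequality gives $0<r<1$.

\subsubsection{Asymptotic Optimality}

Divide the arrivals into cycles by setting $\gamma_0=0$ and
\[
\beta_j=\min\{n\ge\gamma_j:A_n=1\},\qquad
\gamma_{j+1}=\min\{n>\beta_j:N_n=0\}.
\]
Cycle $j$ consists of the arrivals $\gamma_j\le n<\gamma_{j+1}$. The $\beta_j$ are exactly the admissions to an empty system. Let $J_n=\#\{j:\beta_j<n\}$ count them, and note that $\alpha_n\le J_n$.

\begin{lemma}\label{lem:cycle}
All $\beta_j$ and $\gamma_j$ are almost surely finite, and
\[
\E[\gamma_{j+1}-\beta_j\mid\F_{\beta_j}]\le\frac1p,\qquad
\E[\gamma_{j+1}-\gamma_j\mid\Hh_{\gamma_j}]\le f(j)+\frac1p .
\]
\end{lemma}

\begin{proof}
Suppose that $\gamma_j<\infty$. From $\gamma_j$ until the next admission, the system is empty and $\alpha_n\le j$, so each arrival is admitted with conditional probability at least $1/f(j)$. Thus $\beta_j-\gamma_j$ has conditional mean at most $f(j)$.

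Next, arrival $n$ finds the system empty if $s_n$ successive departures each precede it. Given $\F_{n-1}$, this has probability $\prod_{m=1}^{s_n}\mu d_m/(\lambda+\mu d_m)\ge p$. Thus $\gamma_{j+1}-\beta_j$ has conditional mean at most $1/p$. Finiteness follows by induction on $j$.
\end{proof}

Let $Y_j=X_{\beta_j}$. The log-likelihood does not change while the system stays empty. Therefore $Y_j=X_{\gamma_j}$ is $\Hh_{\gamma_j}$-measurable, and $X_{S(n)}=Y_j$ throughout cycle $j$. So the sign of $Y_j$ governs the whole cycle. The next lemma is the main step.

\begin{lemma}\label{lem:key}
For every $j\ge0$, we have $\E\,e^{-\theta Y_j}\le r^j$. In particular, $\Pb(\theta Y_j\le0)\le r^j$.
\end{lemma}

\begin{proof}
The concave function $l_n$ lies below its tangent at $\mu^*$, so $l_n(\mu)-l_n(\mu^*)\le2\theta X_n$. Equivalently,
\begin{equation}\label{eq:tangent}
e^{-\theta X_n}\le\Lambda_n:=\prod_{i=1}^n\sqrt{\frac{q_{s_i,N_i}(\mu^*T_i)}{q_{s_i,N_i}(\mu T_i)}} .
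\end{equation}
With $s=N_n+A_n$, the Cauchy--Schwarz inequality gives
\[
\E\Big[\frac{\Lambda_{n+1}}{\Lambda_n}\Bigm|\F_n\Big]
=\int_0^\infty\lambda e^{-\lambda t}\sum_{m=0}^s\sqrt{q_{s,m}(\mu t)\,q_{s,m}(\mu^*t)}\;dt\le1 .
\]
If $J_{n+1}=J_n+1$, then $s=1$ and the integral equals $r$. Hence $Z_n=r^{-J_n}\Lambda_n$ is a nonnegative $(\F_n)$-supermartingale with $Z_0=1$. Such a process satisfies $\E Z_\tau\le1$ at every almost surely finite stopping time $\tau$ \citep[Section~4.8]{Durrett}. Take $\tau=\beta_j$, where $J_\tau=j$, and apply \eqref{eq:tangent}. The last claim is Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:opt}
For every valid $f$, the following hold almost surely. If $\mu>\mu^*$, then $Y_j\to+\infty$, and after a finite time Algorithm~\ref{alg} admits every arrival for which there is room. If $\mu<\mu^*$, then $Y_j\to-\infty$, and the conditional probability of admitting arrival $n$ tends to zero.
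\end{theorem}

\begin{proof}
By Lemma~\ref{lem:key}, $\sum_je^{-\theta Y_j}$ has finite mean, so $\theta Y_j\to+\infty$ almost surely. If $\theta>0$, all but finitely many cycles have $Y_j>0$, which proves the first claim. If $\theta<0$, all but finitely many have $Y_j\le0$. Each such cycle raises $\alpha_n$ by one, so $\alpha_n\to\infty$. The admission probability is eventually at most $1/f(\alpha_n)$, which tends to zero.
\end{proof}

\subsubsection{Finite-time Performance Analysis}

When admitting is best, we charge the regret to the cycles in which the score has the wrong sign.

\begin{theorem}\label{thm:high}
If $\mu>\mu^*$, then for every $n$,
\[
\Reg(n)\le\sum_{j=0}^\infty r^j\Big(f(j)+\frac1p\Big).
\]
In particular, the regret is bounded for every valid $f$ with $\log f(j)=o(j)$.
\end{theorem}

\begin{proof}
Drive our system and the system run by $\pi^*=\pi_a$ with the same arrivals and the same $k$ independent Poisson clocks of rate $\mu$. When clock $v\in\{1,\dots,k\}$ rings, each system holding at least $v$ jobs loses one. Both occupancy processes have the correct law. Neither a ring nor an arrival can raise our occupancy above the benchmark's, so the benchmark also has a departure whenever we do. Admissions equal departures plus jobs present, and hence $\sum_{i<n}(A_i^*-A_i)\ge0$.

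If the benchmark admits an arrival that we block, then we also had room for it. That arrival therefore belongs to a cycle with $Y_j\le0$. It follows that
\begin{equation}\label{eq:charge}
\Reg(n)\le\sum_{j\ge0}\E\big[(\gamma_{j+1}-\gamma_j)\one\{Y_j\le0\}\big].
\end{equation}
Condition on $\Hh_{\gamma_j}$ and apply Lemmas~\ref{lem:cycle} and~\ref{lem:key}.
\end{proof}

When blocking is best, the regret is the expected number of admissions, so it suffices to count busy periods.

\begin{theorem}\label{thm:low}
If $\mu<\mu^*$, then for all integers $n,m\ge1$,
\[
\Reg(n)\le\frac1p\Big(\frac1{1-r}+m+\frac{n}{f(m)}\Big).
\]
In particular, $f(j)=\exp(j^{1-\epsilon})$ with $\epsilon\in(0,1)$ gives $\Reg(n)=O\big((\log n)^{1/(1-\epsilon)}\big)$.
\end{theorem}

\begin{proof}
Cycle $j$ contains at most $\gamma_{j+1}-\beta_j$ admissions, and $\{\beta_j<n\}\in\F_{\beta_j}$. By Lemma~\ref{lem:cycle},
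\begin{equation}\label{eq:count}
\Reg(n)\le\sum_{j\ge0}\E\big[(\gamma_{j+1}-\beta_j)\one\{\beta_j<n\}\big]\le\frac{\E J_n}{p}.
\end{equation}
Now $J_n\le\alpha_n+\#\{j:Y_j>0\}$, and the last term has mean at most $1/(1-r)$ by Lemma~\ref{lem:key}. Once $\alpha_i\ge m$, each arrival increases $\alpha_i$ with conditional probability at most $1/f(m)$. Therefore $\E\alpha_n\le m+n/f(m)$, which proves the bound. For the stated schedule take $m=\lceil(\log n)^{1/(1-\epsilon)}\rceil$, so that $f(m)\ge n$.
\end{proof}

This completes the proof of the main results. It remains to examine the schedule for which AMS claim logarithmic regret. The following corollary is proved in Appendix~\ref{app:true}.

\begin{corollary}\label{cor:true}
Let $\mu<\mu^*$. For every valid $f$ with $\log f(j)=o(j)$, we have $\Reg(n)/\log n\to\infty$. For $f(j)=\exp(j^{1-\epsilon_j})$, where $\epsilon_j=\varepsilon/\sqrt{1+\log(j+1)}$ and $\varepsilon\in(0,1)$, we have
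\[
\Reg(n)=\Theta\Big(\log n\cdot e^{\varepsilon\sqrt{\log\log n}}\Big).
\]
\end{corollary}

\begin{remark}
The error in AMS occurs in the last step of the proof of their Corollary 1, where a cutoff $\tilde d$ that grows faster than $\log n$ is treated as $O(\log n)$. The schedule $f(j)=e^{aj}$ does give $O(\log n)$ in Theorem~\ref{thm:low}. However, Theorem~\ref{thm:high} then gives bounded regret only when $a<\log(1/r)$, a condition on the unknown $\mu$. Appendix~\ref{app:repair} obtains both rates, for all $\mu\ne\mu^*$, by letting the data set the exploration probability.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

The guarantees for Algorithm~\ref{alg} rest on three facts. The log-likelihood is concave, every admission to an empty system contracts the expected square root of the likelihood ratio by a fixed factor, and every inter-arrival interval has a chance at least $p$ of emptying the system. None of these depends on whether there is a waiting room.

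We have not optimized the constants, and $1/p$ is a crude bound on the length of a busy period. It would be interesting to compare the best attainable constant with the lower bound of \citet{SSS}, and to extend the argument to learning the optimal occupancy threshold when $N>0$.

\appendix

\section{Proof of Corollary \ref{cor:true}}\label{app:true}

If $\gamma_m\le n$, then at least $m$ of the first $n$ arrivals are admitted. Lemma~\ref{lem:cycle} gives $\E\gamma_m\le m(f(m)+1/p)$, so Markov's inequality yields
\[
\Reg(n)\ge m\Big(1-\frac{m\,(f(m)+1/p)}{n}\Big).
\]
Consequently,
\begin{equation}\label{eq:lower}
\Reg(n)\ge(1-o(1))\,m\qquad\text{whenever } m\le n^{1/4}\text{ and } f(m)\le\sqrt n .
\end{equation}
If $\log f(j)=o(j)$, then for any fixed $C>0$ the choice $m=\lceil C\log n\rceil$ satisfies both conditions for large $n$. This proves the first claim.

For the specific schedule, $\log f(m)=m\exp(-\varepsilon\sqrt{\log m}+o(1))$. Put $L=\log n$ and $m=\lceil bLe^{\varepsilon\sqrt{\log L}}\rceil$ for a fixed $b>0$. Then $\sqrt{\log m}=\sqrt{\log L}+\varepsilon/2+o(1)$, and so
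\[
\log f(m)=\big(be^{-\varepsilon^2/2}+o(1)\big)\log n .
\]
Since $1/2<e^{-\varepsilon^2/2}<1$, the choice $b=2$ gives $f(m)\ge n$ for large $n$, and Theorem~\ref{thm:low} gives the upper bound. The choice $b=1/2$ gives $f(m)\le\sqrt n$ for large $n$, and \eqref{eq:lower} gives the lower bound. \qed

\section{Recovering Logarithmic Regret}\label{app:repair}

Modify Algorithm~\ref{alg} by replacing $f(\alpha_n)$, throughout cycle $j$, with
\[
F_j=1+\Big(\frac1{\mu^*}\int_0^{\mu^*}e^{\,l_{\gamma_j}(\nu)-l_{\gamma_j}(\mu^*)}\,d\nu\Big)^{1/2}.
\]
The integral is a mixture likelihood ratio in the manner of \citet{Robbins}. Exploring with a probability that is exponentially small in the evidence is an idea used for bandits by \citet{HT}.

\begin{proposition}
The modified policy has bounded regret for every $\mu>\mu^*$ and $O(\log n)$ regret for every $\mu<\mu^*$.
\end{proposition}

\begin{proof}
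The variable $F_j$ is finite and $\Hh_{\gamma_j}$-measurable. So Lemma~\ref{lem:cycle} holds with $F_j$ in place of $f(j)$, while Lemma~\ref{lem:key}, \eqref{eq:charge} and \eqref{eq:count} are unchanged. Write $l=l_{\gamma_j}=l_{\beta_j}$.

Let $\mu>\mu^*$. On $\{Y_j\le0\}$, concavity gives $l(\mu^*)\ge l(\mu)$, so
\[
F_j\le1+\sqrt{G_j},\qquad G_j=\frac1{\mu^*}\int_0^{\mu^*}e^{\,l(\nu)-l(\mu)}\,d\nu .
\]
For each $\nu$, the process $e^{l_n(\nu)-l_n(\mu)}$ is a nonnegative martingale starting at $1$. Optional stopping therefore gives $\E G_j\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:key}, $\E[F_j\one\{Y_j\le0\}]\le r^j+r^{j/2}$. Hence the series in \eqref{eq:charge} converges.

Let $\mu<\mu^*$, and fix $\mu<\nu_0<\nu_1<\mu^*$. The proof of Lemma~\ref{lem:key}, with the tangent taken at $\nu_0$, gives $\E\,e^{(\nu_0-\mu)l'(\nu_0)/2}\le r_0^j$ for a constant $r_0\in(0,1)$. Put $b=\log(1/r_0)/(\nu_0-\mu)$. By Markov's inequality, the event $B_j=\{l'(\nu_0)>-bj\}$ has probability at most $r_0^{j/2}$.

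Outside $B_j$, concavity gives $l'\le-bj$ on $[\nu_0,\mu^*]$. Thus $Y_j\le0$, and $l(\nu)-l(\mu^*)\ge(\mu^*-\nu_1)bj$ for all $\nu\in[\nu_0,\nu_1]$. It follows that $F_j\ge\kappa e^{aj}$, where $\kappa=\sqrt{(\nu_1-\nu_0)/\mu^*}$ and $a=(\mu^*-\nu_1)b/2$. So in a cycle $j\ge m$ for which $B_j$ fails, each arrival is admitted with conditional probability at most $e^{-am}/\kappa$. Therefore
\[
\E J_n\le m+\sum_{j\ge0}r_0^{j/2}+\frac{n\,e^{-am}}{\kappa}.
\]
Take $m=\lceil a^{-1}\log n\rceil$ and apply \eqref{eq:count}.
\end{proof}

\end{document}
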